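# Local Walsh-average regression with skewed errors: sharp bounds on efficiency and bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under symmetric errors, local Walsh-average regression (LWAR) inherits the Hodges–Lehmann guarantee: its efficiency factor relative to least squares is at least 0.864. The method has also been proposed for estimating derivatives when the errors are skewed, and we ask what guarantee remains there. For errors with finite variance and a bounded unimodal density, and a locally constant scale, we prove that the sharp lower bound on the efficiency factor is $(5-3\sqrt2)/6\approx0.126$. Composite quantile smoothing with five or nine quantiles guarantees at least 0.349 or 0.511 over the continuous densities in this class. When the scale varies, the LWAR derivative estimator has an asymptotic bias equal to the derivative of the scale times the pseudo-median of the standardized error. We show that the sharp bound on the absolute value of this pseudo-median is $(\sqrt2-1)^{1/2}\approx0.644$ in general, and $\{3(4\sqrt2-5)/7\}^{1/2}\approx0.531$ under unimodality. One sequence of densities is least favourable in both unimodal problems. The three constants apply equally to the classical Hodges–Lehmann estimator.

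*AMS subject classifications:* 62G08, 62G20, 62G35, 60E15.

*Keywords:* Asymptotic efficiency; Derivative estimation; Pseudo-median; Unimodality; Walsh-average regression.

## 1. Introduction

Let $(t_i,y_i)$, $1\le i\le n$, be independent observations from

$$Y=m(T)+\sigma(T)\varepsilon, \tag{1}$$

where $\varepsilon$ is independent of $T$ and has mean 0, variance 1, density $g$ and distribution function $G$. The local least squares (LLS) estimators of $m$ and $m'$ [5] are sensitive to outliers, and the local least absolute deviation (LLAD) estimators can be inefficient. Kai et al. [12] proposed local composite quantile regression (LCQR) as a compromise. Feng et al. [6] proposed local Walsh-average regression (LWAR), which does not require choosing a number of quantiles. For symmetric $g$, the asymptotic variance of LLS divided by that of LWAR is $12(\int g^2)^2$. By the theorem of Hodges and Lehmann [8], this factor is at least $108/125=0.864$.

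Remark 2 of [6] suggests that symmetry can be dropped when the target is $m'$, and in a simulation there with $\chi^2_2$ errors LWAR and LCQR perform alike. The efficiency factor is then no longer $12(\int g^2)^2$. This raises the question studied here: *what does the bound 0.864 become when the errors are skewed?*

The answer depends on the pseudo-median of $\varepsilon$, that is, the median of $(\varepsilon+\varepsilon')/2$ for an independent copy $\varepsilon'$. Høyland [10] studied the Hodges–Lehmann estimator of this quantity, and compared the difference of two such estimators with the more efficient two-sample Wilcoxon estimator of shift. Bickel and Lehmann [3] concluded that robust rank estimators of location have no guarantee of high efficiency over all distributions. To our knowledge, no positive bound has been given for the pseudo-median of a skewed unimodal distribution. We prove that one exists and that its exact value is $(5-3\sqrt2)/6$.

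The distance between the pseudo-median and the mean also matters, since it determines the bias of LWAR. The inequality of Hotelling and Solomons [9], applied to $\varepsilon+\varepsilon'$, bounds it by $1/\sqrt2$ standard deviations. Sharp unimodal bounds are known for the ordinary median [2], but they do not transfer, because a sum of independent unimodal variables need not be unimodal [4]. More recent studies of the bias of medians of averages include [13,14]. We obtain the exact constants for the pseudo-median, with and without unimodality.

Section 2 states the results, Section 3 gives two examples, and Section 4 contains closing remarks. All proofs are in Appendix A.

## 2. Local Walsh-average regression without symmetry

### 2.1. The estimation procedure

Fix a point $t_0$, a degree $d\ge1$, a kernel $K$ and a bandwidth $h$. Put $u_i=(t_i-t_0)/h$, $K_i=K(u_i)/h$ and $\mathbf z_i=(1,u_i,\dots,u_i^d)^T$. Following [6], let $\hat{\boldsymbol\beta}=(\hat\beta_0,\dots,\hat\beta_d)^T$ minimize

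$$Q_n(\boldsymbol\beta)=\binom n2^{-1}\sum_{i\le j}\bigl|y_i+y_j-(\mathbf z_i+\mathbf z_j)^T\boldsymbol\beta\bigr|K_iK_j .$$

The estimators are $\hat m(t_0)=\hat\beta_0$ and $\hat m'(t_0)=\hat\beta_1/h$.

Let $2\theta$ be a median of $\varepsilon+\varepsilon'$, and define

$$\delta=\int g(x)g(2\theta-x)\,dx,\qquad \xi=\operatorname{var}\{G(2\theta-\varepsilon)\},\qquad e(g)=\frac{\delta^2}{\xi}. \tag{2}$$

Let $\mathcal G$ be the class of bounded densities with mean 0, variance 1 and $\delta>0$. On this class $\theta$ is unique, and $\xi\ge1/12$ by Lemma 1. Let $\mathcal U$ be the class of bounded unimodal densities with mean 0 and variance 1. For such a density, $g*g$ is positive in the interior of its support, so $\mathcal U\subset\mathcal G$.

### 2.2. Asymptotic properties

Write $\mu_j=\int u^jK(u)\,du$ and $\nu_2=\int u^2K^2(u)\,du$. We assume the following.

- (C1) $K$ is a bounded symmetric density with compact support.
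- (C2) The density $f$ of $T$ is continuous and positive at $t_0$.
- (C3) $m$ and $\sigma$ are differentiable at $t_0$, and $\sigma(t_0)>0$.
- (C4) $g\in\mathcal G$.

**Theorem 1.** *Assume (C1)–(C4), $h\to0$ and $nh^3\to\infty$.*

(i) *In probability, $\hat m(t_0)\to m(t_0)+\theta\sigma(t_0)$ and $\hat m'(t_0)\to m'(t_0)+\theta\sigma'(t_0)$.*

(ii) *Suppose also that $d=2$ and $nh^7=O(1)$, and that near $t_0$ the scale $\sigma$ is constant and $m'''$ is continuous. Then, in distribution,*

$$\sqrt{nh^3}\Bigl\{\hat m'(t_0)-m'(t_0)-\frac{\mu_4}{6\mu_2}m'''(t_0)h^2\Bigr\}\to N\Bigl(0,\ \frac{\nu_2\sigma^2(t_0)}{\mu_2^2f(t_0)\,e(g)}\Bigr).$$

**Remark 1.** Theorem 1 corrects Remark 2 of [6] in two respects. Consistency for $m'(t_0)$ requires $\theta\sigma'(t_0)=0$, and $\delta$ and $\xi$ must be centred at the pseudo-median rather than at the mean. The results of [6] for symmetric errors are not affected.

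### 2.3. Asymptotic relative efficiency

In the setting of Theorem 1(ii), LLS has the same limit law with $e(g)$ replaced by 1. We therefore call $e(g)$ the *efficiency factor*. At optimal bandwidths, the ratio of asymptotic mean squared errors is $\mathrm{ARE}=e(g)^{4/7}$, as in [6]. In the location model, $e(g)$ is also the asymptotic variance of the sample mean divided by that of the Hodges–Lehmann estimator. Our main result is the following.

**Theorem 2.**

$$\inf_{g\in\mathcal U}e(g)=\frac{5-3\sqrt2}{6}=0.1262\ldots,\qquad\text{while}\qquad\inf_{g\in\mathcal G}e(g)=0 .$$

The second statement is in line with [3] and is included to show that a shape condition is needed. The first infimum is approached by standardized versions of

$$g_s=\frac ps\,1_{(-s,0)}+(1-p)\,1_{(0,1)},\qquad p^2+p(1-p)s=\tfrac12,\qquad s\downarrow0. \tag{3}$$

The limit is a uniform distribution with an atom of mass $1/\sqrt2$ at one end. Laws of this shape are familiar extremals in Gauss-type inequalities [11].

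For comparison, the efficiency factor of LCQR with $J$ quantiles for estimating $m'$ is [12]

$$e_J(g)=\frac{12}{J(J+2)}\Bigl[\sum_{k=1}^Jg\bigl\{G^{-1}\bigl(\tfrac k{J+1}\bigr)\bigr\}\Bigr]^2 .$$

The case $J=1$ is LLAD. The limit $J\to\infty$ gives the Wilcoxon factor $12(\int g^2)^2$ of local rank regression [15].

**Proposition 1.** *Over the continuous densities in $\mathcal U$, we have $\inf e_1=5/48$ and, for every $J\ge1$,*

$$e_J(g)\ge\frac{108}{125}\Bigl(1-\frac5{4(J+1)}\Bigr)^4\frac{(J+1)^2}{J(J+2)},\qquad\inf\frac{e(g)}{e_J(g)}=0 .$$

**Table 1.** Worst case for estimating $m'$ with continuous unimodal error densities and a locally constant scale.

| | LLAD | LWAR | LCQR, $J=5$ | LCQR, $J=9$ | Wilcoxon |
|---|---|---|---|---|---|
| Efficiency factor | 0.104 | **0.126** | ≥ 0.349 | ≥ 0.511 | 0.864 |
| ARE against LLS | 0.275 | **0.306** | ≥ 0.548 | ≥ 0.681 | 0.920 |

Once skewness is allowed, the guarantee of LWAR is only slightly better than that of LLAD, and well below that of LCQR with the usual numbers of quantiles.

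### 2.4. Asymptotic bias

By Theorem 1(i), the limiting biases of $\hat m$ and $\hat m'$ are $\theta\sigma(t_0)$ and $\theta\sigma'(t_0)$. The next result gives their largest possible size.

**Theorem 3.**

$$\sup_{g\in\mathcal G}|\theta|=\sqrt{\sqrt2-1}=0.6435\ldots,\qquad\sup_{g\in\mathcal U}|\theta|=\sqrt{\frac{3(4\sqrt2-5)}7}=0.5305\ldots$$

*The second supremum is approached along (3).*

**Remark 2.** The constants in Theorems 2 and 3 are unchanged if $g$ is required to be positive and Lipschitz continuous, as in [6]. To see this, convolve $g$ with a normal density whose variance tends to zero. This preserves unimodality, by Ibragimov's theorem [4]. The smoothed densities converge in $L^1$ and $L^2$, so their self-convolutions converge uniformly and $\theta,\delta,\xi$ converge.

## 3. Numerical examples

The values in this section come from closed-form expressions.

For standardized $\chi_2^2$ errors, let $c\approx1.678$ solve $(1+c)e^{-c}=1/2$. Then

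$$\theta=c/2-1\approx-0.161,\qquad\delta=ce^{-c},\qquad\xi=3/4-2\delta-e^{-2c}.$$

Hence $e(g)\approx1.11$, whereas the Wilcoxon factor is 3. Since $\theta\ne0$, the estimator $\hat m'$ is inconsistent wherever $\sigma'\ne0$ in the heteroscedastic $\chi^2_2$ example of [6].

Low efficiency does not require a very narrow spike. The density (3) with $s=0.1$ has, after standardization, $\theta\approx-0.40$ and $e(g)\approx0.163$. Its Wilcoxon factor is about 26.

## 4. Discussion

The losses $\sum|e_i+e_j|$ and $\sum|e_i-e_j|$ in the residuals $e_i$ have the same efficiency for slopes under symmetry. Without symmetry, $\delta\le\int g^2$ and $\xi\ge1/12$ give $e(g)\le12(\int g^2)^2$, which is the comparison made in [10]. Theorem 2 measures the resulting loss of protection: over unimodal errors, the guarantee is 0.126 for sums and 0.864 for differences. Differences are thus the safer choice for derivative estimation when skewness is possible.

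Our bounds are extrema of limits taken with $g$ fixed, and we make no claim of uniformity at a given sample size. We have not determined the sharp constants for smaller classes, such as the log-concave densities.

## Appendix A. Proofs of theorems

Let $X=\varepsilon-\theta$, with density $g_X$ and distribution function $G_X$, and let $X'$ be an independent copy. For $x>0$ put

$$a(x)=g_X(x),\quad b(x)=g_X(-x),\quad R(x)=\int_x^\infty a,\quad L(x)=\int_x^\infty b .$$

Write $q=R(0)$, $p=L(0)=1-q$, $M_\pm=EX_\pm$ and $\eta=\int_0^\infty aL$. Then $\delta=2\int_0^\infty ab$. Since $X+X'$ has median zero,

$$p^2+2\eta=\tfrac12=q^2+2\int_0^\infty bR. \tag{A.1}$$

In particular $p,q\ge q_0:=1-1/\sqrt2$. Replacing $X$ by $-X$ leaves $\delta$, $\xi$ and $|\theta|$ unchanged.

We use Khinchine's theorem [4]: a unimodal law is a mixture of uniform laws having the mode as one endpoint. It implies that if $V\ge0$ has mass $r$ and a nonincreasing density on $(0,\infty)$, then

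$$(EV)^2\le\tfrac34\,r\,EV^2. \tag{A.2}$$

Let $F$ be the distribution function of $|X|$, and set $U=F(|X|)$ and $S(u)=E\{\operatorname{sgn}(X)\,1(U>u)\}$. The function $S$ is 1-Lipschitz on $[0,1]$, and $S(1)=0$.

The upper bound on $\xi$ in the first lemma can also be deduced from the theorem of Ahlswede and Katona [1] on sums of squared degrees in graphs. We give a direct proof, whose steps are needed later.

**Lemma 1.** *For $g\in\mathcal G$, we have $\int S_+=\int S_-=H^2$ for some $H\in[0,q_0]$, and*

$$\tfrac1{12}\le\xi\le\tfrac14(\sqrt2-1).$$

*If $S(0)\ge0$, the set $\{S<0\}$ has measure at least $2H$.*

**Proof.** We have

$$1-2G_X(-X)=E\{\operatorname{sgn}(X+X')\mid X\}=U\operatorname{sgn}X+S(U),$$

and $E(\operatorname{sgn}X\mid U=u)=-S'(u)$. Take first and second moments and integrate by parts. This gives $\int S=0$ and $4\xi=\frac13+2\int S^2$.

By reflection, assume $S(0)\ge0$. Let $\lambda_1(y)$ and $\lambda_2(y)$ be the measures of $\{S>y\}$ and $\{-S>y\}$. While it is positive, $\lambda_k$ decreases at rate at least $k$, because $S$ crosses each positive level it exceeds at least once, and $-S$ does so at least twice.

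The function $\lambda_k^*(y)=(\sqrt{2k}H-ky)_+$ has the same integral $H^2$ as $\lambda_k$. Once $\lambda_k\le\lambda_k^*$, it stays so. Therefore

$$\lambda_k(0)\ge\sqrt{2k}\,H,\qquad\int2y\lambda_k\le\int2y\lambda_k^*=\frac{2^{3/2}H^3}{3\sqrt k}.$$

Since $\lambda_1(0)+\lambda_2(0)\le1$, we get $H\le1/(2+\sqrt2)=q_0$. Hence $\xi\le\frac1{12}+\frac13(\sqrt2+1)q_0^3=\frac14(\sqrt2-1)$. □

The next lemma is the main step. It reduces a lower bound on $\delta$ to inequalities along two explicit curves, and it does not use (A.1).

Fix weights $w_+,w_->0$. For $0\le\alpha\le\min(p,q)$, put $r=q-\alpha$, $\ell=p-\alpha$ and

$$I(\alpha)=\int_0^\alpha\sqrt{2\{w_+(q-u)+w_-(p-u)\}}\,du .$$

The two curves are

$$\eta_1=p\alpha-\tfrac12\alpha^2,\quad F_1=I(\alpha)+r\sqrt{w_+\ell};\qquad\eta_2=\eta_1+\ell r,\quad F_2=I(\alpha)+\ell\sqrt{w_-r}.$$

**Lemma 2.** *Let $g_X$ be bounded and unimodal. If an affine function $\Lambda$ satisfies $F_j\ge\Lambda(\eta_j)$ for all $\alpha$ and $j=1,2$, then*

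$$\sqrt{\delta\,(w_+M_++w_-M_-)}\ge\Lambda(\eta).$$

**Proof.** Reflection exchanges $p$ with $q$, $w_+$ with $w_-$, and the two curves, and it replaces $\eta$ by $pq-\eta$. We may therefore assume that there is a mode $-x_0\le0$. Then $a$ is nonincreasing, $b\ge a$ on $(0,x_0)$, and $b$ is nonincreasing on $(x_0,\infty)$. Put $A(x)=\int_0^xa$.

*Step 1: decomposition of $b$.* For $x\le x_0$ and $y\ge x$, define the measure of mass $p$

$$\omega_{x,y}(du)=a(u)1_{(0,x)}(u)\,du+\{p-A(x)\}\operatorname{Unif}[x,y](du),$$

where $\operatorname{Unif}[x,x]$ is a point mass. We claim that $b(u)\,du$ is a mixture of these measures.

If $A(x_0)=p$, it equals $\omega_{x_0,x_0}$. Otherwise put $\zeta=L/(p-A)$ on $[0,x_0]$. Then $\zeta(0)=1$, $\zeta\le1$ and

$$b=a\zeta-(p-A)\zeta' .$$

Since $b\ge a$, this shows that $\zeta'\le0$. Give weight $-\zeta'(x)\,dx$ to $\omega_{x,x}$ for $x<x_0$. Distribute the remaining weight $\zeta(x_0)$ over the measures $\omega_{x_0,y}$ according to Khinchine's representation of $b$ on $(x_0,\infty)$. The displayed identity shows that this mixture has density $b$.

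Now keep $a$ fixed and regard

$$\delta=2\int a\,d\omega,\qquad M=w_+M_++w_-\int u\,\omega(du),\qquad\eta=\int A\,d\omega$$

as functions of $\omega$. They are affine, so $\sqrt{\delta M}$ is concave. It suffices to prove the assertion for $\omega=\omega_{x,y}$.

*Step 2: a single component.* Let $\alpha=A(x)$, so that $r=R(x)$. Let $\kappa$ and $\bar r$ be the averages of $a$ and $R$ over $[x,y]$, or their values at $x$ if $y=x$. Then

$$\eta=\eta_1+\ell(r-\bar r),\qquad\delta=2\int_0^xa^2+2\ell\kappa,$$

$$M=\int_0^x\{w_+(q-A)+w_-(p-A)\}+M',\qquad M'=w_+\int_x^\infty R+\tfrac12w_-\ell(y-x).$$

Put $r'=R(y)\le\bar r$, so that $\kappa(y-x)=r-r'$. Since $a\le\kappa$ beyond $y$, we have $\kappa\int_y^\infty R\ge\int_y^\infty aR=r'^2/2$. It follows that

$$2\kappa M'\ge w_+\{2(r-r')\bar r+r'^2\}+w_-\ell(r-r')\ge w_+r\bar r+w_-\ell(r-\bar r).$$

The last step uses $2(r-r')\bar r+r'^2=2r\bar r-\bar r^2+(\bar r-r')^2$ and $\bar r\le r$.

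Write $\bar r=(1-\lambda)r$ with $\lambda\in[0,1]$. The Cauchy–Schwarz inequality and the concavity of the square root give

$$\sqrt{\delta M}\ge I(\alpha)+\sqrt{2\ell\kappa M'}\ge(1-\lambda)F_1+\lambda F_2 .$$

Since $\eta=(1-\lambda)\eta_1+\lambda\eta_2$, the lemma follows. □

In the next two lemmas, $q_0\le q\le1/2$ and $w=3q/(4-3q)$. Thus $1/4<w\le3/5$.

**Lemma 3.** *For $w_+=1$ and $w_-=w$, the function $\Lambda(\eta)=\sqrt p\,(q-\eta/2)$ satisfies the hypothesis of Lemma 2.*

**Proof.** Put $D_j(\alpha)=F_j-\Lambda(\eta_j)$. By continuity it is enough to consider $\alpha<q$. The ratio $\rho=r/\ell$ is nonincreasing in $\alpha$ and lies in $(0,q/p]$.

For the first curve, $D_1(0)=0$ and

$$\frac{D_1'}{\sqrt\ell}=\sqrt{2(\rho+w)}-\frac\rho2-1+\frac12\sqrt{p\ell}\ \ge\ \sqrt{2w}-1+\frac12\sqrt{p(p-q)} .$$

Here we used $\ell\ge p-q$, and that $\sqrt{2(\rho+w)}-\rho/2$ increases in $\rho$ when $\rho+w<2$. If $q\ge4/9$, then $w\ge1/2$ and the bound is nonnegative. On $[q_0,4/9]$ the bound is at least

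$$\sqrt{6q/(4-3q_0)}+\tfrac12\sqrt{(1-q)(1-2q)}-1 .$$

This function of $q$ is concave and exceeds 0.02 at both endpoints. Hence $D_1\ge0$.

For the second curve, $D_2\ge D_1\ge0$ wherever $\rho\le w$. The set where $\rho>w$ is an initial interval. At its left end,

$$D_2(0)=q\sqrt p\,\bigl\{\sqrt{3p/(1+3p)}-1+p/2\bigr\}>0,$$

because $p\ge1/2$ and $\sqrt{3/5}>3/4$. On this interval, $\rho\sqrt{p\ell}\le q\le1/2$ and $\sqrt{2(\rho+w)}\ge\sqrt\rho+\sqrt w$. Therefore

$$\frac{D_2'}{\sqrt\ell}=\sqrt{2(\rho+w)}-\sqrt{w\rho}-\frac12\sqrt{\frac w\rho}-\frac\rho2\sqrt{p\ell}\ \ge\ \frac14-(1-\sqrt\rho)(1-\sqrt w)\ \ge\ 0,$$

since $1/4<w<\rho\le1$. □

**Lemma 4.** *If $g\in\mathcal U$, then $M_++wM_-\le\sqrt w$.*

**Proof.** We have $\operatorname{var}X=1$ and $1+w=4/(1+3p)\le1/p$. After expanding the variance, it suffices to show that

$$EX_+^2+EX_-^2\ge\frac4{3q}M_+^2+\frac1pM_-^2. \tag{A.3}$$

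If there is a nonpositive mode, this follows from (A.2) and the Cauchy–Schwarz inequality.

Suppose instead that there is a mode $x_0>0$. Then $b$ is nonincreasing, so $EX_-^2\ge4M_-^2/(3p)$ by (A.2). With $b_0=b(0+)$, we also have $b_0M_-\ge\int bL=p^2/2$.

Let $Z$ have the law of $X$ given $X>0$. By Khinchine's theorem, $Z$ is conditionally uniform between $x_0$ and a random point $V\ge0$. Since $a(0+)\ge b_0$, we have $P(V=0)\ge\pi_0:=x_0b_0/q$. Consequently

$$4(EZ)^2-3EZ^2=x_0EV-\operatorname{var}V\le x_0EV-\pi_0(EV)^2\le\frac{x_0^2}{4\pi_0}\le\frac{q^2}{4b_0^2}\le\frac{q^2M_-^2}{p^4}.$$

Multiplying by $q/3$ and using $q\le p$ gives $4M_+^2/(3q)-EX_+^2\le M_-^2/(3p)$. Together with the bound on $EX_-^2$, this proves (A.3). □

**Proof of Theorem 1.** Write $m_\theta=m+\theta\sigma$, $\sigma_0=\sigma(t_0)$ and $f_0=f(t_0)$. The centring and scale are chosen as follows.

- In (i), $\boldsymbol\beta^0=(m_\theta(t_0),hm_\theta'(t_0),0,\dots,0)^T$ and $\gamma_n=h$.
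- In (ii), $\boldsymbol\beta^0=(m_\theta(t_0),hm'(t_0),h^2m''(t_0)/2)^T$ and $\gamma_n=(nh)^{-1/2}$.

In both cases $\gamma_n\to0$ and $nh\gamma_n\to\infty$. Put $\Delta_i=m_\theta(t_i)-\mathbf z_i^T\boldsymbol\beta^0$, $\mathbf z_{ij}=\mathbf z_i+\mathbf z_j$ and

$$E_{ij}=\sigma(t_i)X_i+\sigma(t_j)X_j+\Delta_i+\Delta_j,\qquad\mathbf W_n=\binom n2^{-1}\sum_{i<j}\operatorname{sgn}(E_{ij})\,\mathbf z_{ij}K_iK_j .$$

The function $\psi(e,x)=|e-x|-|e|+x\operatorname{sgn}e$ satisfies $0\le\psi\le2|x|1(|e|\le|x|)$. For fixed $\mathbf v$,

$$\frac{Q_n(\boldsymbol\beta^0+\gamma_n\mathbf v)-Q_n(\boldsymbol\beta^0)}{\gamma_n^2}=-\frac{\mathbf v^T\mathbf W_n}{\gamma_n}+\binom n2^{-1}\sum_{i<j}\frac{\psi(E_{ij},\gamma_n\mathbf v^T\mathbf z_{ij})}{\gamma_n^2}K_iK_j+O_p\Bigl(\frac1{nh\gamma_n}\Bigr),$$

where the last term accounts for $i=j$.

Translations and dilations are continuous in $L^2$. Hence the conditional density of $E_{ij}$ given $t_i,t_j$ tends to $\delta/\sigma_0$, uniformly over the kernel window and over shrinking neighbourhoods of zero. The mean of the middle term therefore tends to $2f_0^2(\delta/\sigma_0)\mathbf v^T\mathbf S\mathbf v$, where $\mathbf S=(\mu_{k+l}+\mu_k\mu_l)_{0\le k,l\le d}$ is positive definite. Since $g$ is bounded, Hoeffding's variance formula shows that its variance is $O\{(nh)^{-1}+(nh)^{-2}\gamma_n^{-1}\}=o(1)$.

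By the basic corollary of [7] on minimizers of convex processes with a quadratic approximation, if $\mathbf W_n=O_p(\gamma_n)$ then

$$\hat{\boldsymbol\beta}-\boldsymbol\beta^0=\frac{\sigma_0}{4\delta f_0^2}\,\mathbf S^{-1}\mathbf W_n+o_p(\gamma_n). \tag{A.4}$$

Hoeffding's formula also gives $\operatorname{var}\mathbf W_n=O\{(nh)^{-1}\}$.

(i) The function $\Pi(\lambda)=P(X+\lambda X'\le0)$ has the continuous derivative $-\int xg_X(x)g_X(-\lambda x)\,dx$ for $\lambda>0$. Since $\Pi(\lambda)=\Pi(1/\lambda)$, we have $\Pi'(1)=0$. On the window, $\sigma(t_j)/\sigma(t_i)=1+O(h)$ and $\Delta_i=o(h)$, so $E\mathbf W_n=o(h)$. Thus $\mathbf W_n=o_p(h)$, and (A.4) gives (i).

(ii) Now $\Delta_i=m'''(t_0)h^3u_i^3/6+o(h^3)$, and

$$E(\operatorname{sgn}E_{ij}\mid t_i,t_j)=2\{\delta/\sigma_0+o(1)\}(\Delta_i+\Delta_j).$$

Hence $\mathbf W_n=O_p(\gamma_n)$, and its slope coordinate has mean $4f_0^2(\delta/\sigma_0)\mu_4m'''(t_0)h^3/6+o(h^3)$. Up to $o_p(\gamma_n)$, the centred slope coordinate equals its Hájek projection, whose leading term is

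$$\frac{2f_0}n\sum_i\{1-2G_X(-X_i)\}u_iK_i .$$

By Lindeberg's theorem, this is asymptotically normal with variance $16\xi f_0^3\nu_2/(nh)$. The slope row of $\mathbf S^{-1}$ is $(0,1/\mu_2,0)$, so (A.4) gives (ii). □

**Proof of Theorem 2.** Let $g\in\mathcal U$, reflected if necessary so that $q_0\le q\le1/2$. By (A.1),

$$v:=q-\eta/2=(1+q)^2/4-1/8\in(0,7/16].$$

Lemmas 2–4 give

$$\delta\ge\Phi(q):=(1-q)\,v^2\sqrt{\frac{4-3q}{3q}} .$$

On $[q_0,1/2]$,

$$(\log\Phi)''=-\frac1{p^2}-\frac1v-\frac1{4v^2}-\frac9{2(4-3q)^2}+\frac1{2q^2}\le-2-\frac{16}7-\frac{64}{49}-\frac9{20}+3+2\sqrt2<0 .$$

So $\Phi$ is smallest at an endpoint. As $\Phi(q_0)=0.1143\ldots$ and $\Phi(1/2)=0.1235\ldots$, we obtain

$$\delta^2\ge\Phi(q_0)^2=\frac{(\sqrt2-1)^2(2\sqrt2-1)}{24}.$$

Lemma 1 now gives $e(g)\ge(\sqrt2-1)(2\sqrt2-1)/6=(5-3\sqrt2)/6$.

For sharpness, let $X$ have the density (3), before standardization. It satisfies (A.1), so its pseudo-median is zero. Direct calculation gives $\delta=2pq$ and $\xi=p/2-1/4+O(s)$. As $s\downarrow0$, we have $q\to q_0$, $EX\to q_0/2$ and $EX^2\to q_0/3$. Therefore

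$$\operatorname{var}(X)\frac{\delta^2}{\xi}\to\frac{2\sqrt2-1}{24}\cdot4(\sqrt2-1)=\frac{5-3\sqrt2}6 .$$

For the class $\mathcal G$, use instead the density

$$\frac ps1_{(-s,0)}+qs\,1_{(0,1)}+\frac{q(1-s)}s1_{(1,1+s)},\qquad p^2+pqs^2=\tfrac12. \tag{A.5}$$

Its pseudo-median is zero, its variance stays bounded, and $\delta=2pqs\to0$. Since $\xi\ge1/12$, the efficiency factor tends to zero. □

**Proof of Theorem 3.** We have $EX=-\theta$ and $EX^2=1+\theta^2$. The upper bounds are therefore equivalent to

$$(EX)^2\le q_0EX^2\quad\text{on }\mathcal G,\qquad(EX)^2\le\tfrac34q_0EX^2\quad\text{on }\mathcal U. \tag{A.6}$$

Equality holds in the limit along (A.5) and (3), respectively. To prove (A.6), assume by reflection that $EX>0$.

*The class $\mathcal G$.* Note that $EX=\int_0^\infty S\{F(x)\}\,dx$. If $S(0)>0$, let $z$ be the first zero of $S$; otherwise let $z=0$. Let $H_1$ and $H_2$ be the maxima of $S_+$ on $[0,z]$ and $[z,1]$. The Lipschitz property gives $H^2\ge H_1^2/2+H_2^2$.

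If $z>0$, Lemma 1 also gives $1-z\ge2H+2H_2$. If $z=0$, then $H_1=0$. In either case

$$\frac{H_1^2}{1-z}+H_2\le H\le q_0 .$$

Let $x_z\ge0$ be the least solution of $F(x_z)=z$, and put $V=(|X|-x_z)_+$. Then

$$EX\le H_1x_z+\int_0^\infty\min\{H_2,P(V>x)\}\,dx\le H_1x_z+\sqrt{H_2EV^2}.$$

Also $EX^2\ge(1-z)x_z^2+EV^2$. The Cauchy–Schwarz inequality yields the first bound in (A.6).

*The class $\mathcal U$.* Let $x_0\ge0$ be the positive part of a mode. Put $\gamma=\int_0^{x_0}b$ and $\ell=p-\gamma$. Let $y=E(-X\mid X<-x_0)$, or $y=x_0$ if $\ell=0$, and let $r=R(y)$.

On $[x_0,\infty)$ the function $R$ is convex, so Jensen's inequality gives $\int_{x_0}^\infty bR\ge\ell r$. On $[0,x_0]$ it is concave, and both $R$ and $b$ are nonincreasing. Chebyshev's integral inequality then gives $\int_0^{x_0}bR\ge\gamma(q+r)/2$. By (A.1),

$$2pr+\gamma(q-r)\le\tfrac12-q^2. \tag{A.7}$$

In particular $(q-r)^2+2r-r^2\le1/2$, so $r\le q_0$.

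Form $X^*$ from $X$ by replacing all values below $-x_0$ with $-y$. This preserves the mean and does not increase the second moment. Write $X^*=V+B$ with $V=(X^*-y)_+$. Then $VB\ge0$, and so

$$EX=EV+EB,\qquad EX^2\ge EV^2+EB^2,\qquad(EV)^2\le\tfrac34rEV^2,$$

the last by (A.2).

Since $a\ge b$ on $(0,x_0)$, the law of $B$ is the sum of a symmetric measure of mass $2\gamma$ and a measure $\omega$ of mass $1-2\gamma$. The measure $\omega$ has mass $\ell$ at $-y$ and mass $q-\gamma$ on $[0,y]$. Put $D=q-p=(q-\gamma)-\ell$.

If $D\le0$, then $EB\le yD\le0$, and the bound follows from $r\le q_0$.

If $D>0$, the positive part of $\omega$ has first moment at most $(q-\gamma)y$. Hence

$$EB\le\frac D{1-2\gamma}\int|x|\,d\omega\le D\sqrt{\frac{EB^2}{1-2\gamma}} .$$

By the Cauchy–Schwarz inequality and the convexity of $1/(1-2\gamma)$ on $0\le\gamma\le p$,

$$\frac{(EX)^2}{EX^2}\le\frac{3r}4+\frac{D^2}{1-2\gamma}\le\frac{3r}4+D^2+2D\gamma .$$

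From (A.7), $q-r\ge(1/2-p^2)/(2p)$. This is at least $5pD$, because $11p^2-20p^3\le1331/2700<1/2$. Using (A.7) once more,

$$\frac{3r}4+D^2+2D\gamma\le D^2+\frac2{5p}\Bigl(\frac12-q^2\Bigr)=\frac15-\frac{(1-2p)(10p^2-6p+1)}{5p}\le\frac15 .$$

Since $1/5<3q_0/4$, the proof is complete. □

**Proof of Proposition 1.** The function $\phi=g\circ G^{-1}$ is unimodal on $(0,1)$, and

$$1=\operatorname{var}\varepsilon=\iint\frac{\min(u,v)-uv}{\phi(u)\phi(v)}\,du\,dv .$$

On at least one half of $(0,1)$ we have $\phi\le\phi(1/2)$. Restricting the integral to that half gives $\phi(1/2)^2\ge5/192$, that is, $e_1\ge5/48$. This value is approached by smoothing a uniform law with an atom of mass slightly below $1/2$ at one end.

For general $J$, we adapt the parabolic comparison of [8]. Divide $(0,1)$ into $N=J+1$ equal cells, and let $E$ be the complement of a cell containing a mode of $\phi$. By monotonicity,

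$$N^{-1}\sum_{k=1}^J\phi(k/N)\ge\int_E\phi .$$

Let $\phi_*$ be the function $\phi$ for the density $\frac34(1-x^2)_+$. Then $\int\phi_*=3/5$, $\phi_*\le3/4$ and $\int\{(\phi_*^2)'\}^2=9/5$. Integration by parts gives $\int\phi_*^2/\phi=-\int(\phi_*^2)'G^{-1}\le3/\sqrt5$. By the Cauchy–Schwarz inequality,

$$\int_E\phi\ge\frac{\sqrt5}3\Bigl(\int_E\phi_*\Bigr)^2\ge\frac{\sqrt5}3\Bigl(\frac35-\frac3{4N}\Bigr)^2,$$

which is the stated bound on $e_J$.

Finally, consider slightly smoothed versions of (3). The quantile of order $1/(J+1)$ lies in the spike, so $e_J\to\infty$, while $e$ remains bounded. □
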